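\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\J}{{\mathbb J}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\proof}{\par{\it Proof}. \ignorespaces}
\newcommand{\eproof}{\hfill$\Box$\par\medskip}
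\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimal Stiffness of Port-Hamiltonian Regularizations of Positive Real Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation of linear positive real descriptor systems by port-Hamiltonian systems without algebraic constraints is studied. By [D.~Chu and V.~Mehrmann, Port-Hamiltonian realizations of positive real descriptor systems, arXiv:2408.14115], a completely controllable and completely observable positive real system is port-Hamiltonian exactly when its feedthrough satisfies $D+D^T\geq 0$. For such a system with at least one algebraic constraint, we ask how stiff a port-Hamiltonian state-space system with the same feedthrough must be in order to have error at most $\delta$ on a fixed compact frequency band without poles. Stiffness means the energy norm of the generator, and the number of states is free. We determine the minimal stiffness up to constant factors as $\delta\to0$. It is either a power of $\log(1/\delta)$ or at least of order $\delta^{-1/2}$, and its exact order is read off from a sequence of subspaces. If the Popov function is nonsingular at some frequency, then an explicit construction achieves polylogarithmic stiffness, which no family of bounded dimension can do. If the Popov function vanishes identically, then the classical singular perturbation has optimal order. We also find the optimal order when the feedthrough is free, and construct a feedthrough that attains it.
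\end{abstract}

{\bf AMS} 93B15, 93C05, 93C70, 34A09, 65L04

\section{Introduction}\label{S1}
This paper is concerned with the cost of replacing the algebraic constraints of a passive system by fast dynamics when passivity has to be kept. We begin by fixing the class of systems.

Let $E,A\in\R^{n\times n}$, $B,C^T\in\R^{n\times m}$ and $D\in\R^{m\times m}$, with $\det(sE-A)\not\equiv0$. The descriptor system
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du
\end{equation}
has the transfer function $\cT(s)=C(sE-A)^{-1}B+D$ and the \emph{Popov function}
\[
\Phi(\omega)=\cT(\ii\omega)+\cT(\ii\omega)^H .
\]
The system and $\cT$ are \emph{positive real} if, in the half plane $\re s>0$, the function $\cT$ has no pole and $\cT(s)+\cT(s)^H\geq0$. We call (\ref{sys}) \emph{minimal} if it is completely controllable and completely observable, i.e., if
\[
\rank\begin{bmatrix}\alpha E-\beta A&B\end{bmatrix}
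=\rank\begin{bmatrix}\alpha E-\beta A\\ C\end{bmatrix}=n
\quad\mbox{whenever }(\alpha,\beta)\in\C^2\setminus\{(0,0)\}.
\]
Port-Hamiltonian (pH) systems, see \cite{BMXZ,MU}, will be used in the following form.

\begin{definition}\label{def:ph}
System (\ref{sys}) is a \emph{normalized pH system} if $E=E^T\geq0$ and there are $K\in\R^{r\times n}$ and $L\in\R^{r\times m}$, for some $r\geq 1$, such that
\begin{equation}\label{ph}
A+A^T=-2K^TK,\qquad C^T-B=2K^TL,\qquad D+D^T=2L^TL.
\end{equation}
Its energy is $\frac12x^TEx$, and $w=Kx+Lu$ is its \emph{dissipation output}.
\end{definition}

Chu and Mehrmann \cite{CM}, completing results of \cite{CGH,FJ}, showed that a minimal positive real system can be brought to this form by multiplying the state equation with a nonsingular matrix precisely when $D+D^T\geq0$. For singular $E$ this is not a condition on $\cT$. Indeed, as is also exploited in \cite{CM}, the substitution
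\begin{equation}\label{shift}
(C,D)\mapsto(C-W^TA,\;D-W^TB),\qquad E^TW=0,
\end{equation}
changes $D$ but not $\cT$. The feedthrough becomes visible, however, as soon as $E$ is made nonsingular, because it is then the value of the transfer function at infinity. This suggests looking at the passive state-space systems by which (\ref{sys}) can be replaced.

Throughout, $\Omega=[\omega_0-\sigma,\omega_0+\sigma]$, with $\sigma>0$, is a fixed frequency band such that $\cT$ has no pole in $\ii\Omega$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

\begin{definition}\label{def:reg}
A \emph{$\delta$-regularization} of $\cT$ is a normalized pH system
\begin{equation}\label{reg}
\dot z=\cA z+\cB u,\qquad \tilde y=\cC z+\cD u
\end{equation}
of any finite dimension such that $\cA$ has no eigenvalue in $\ii\Omega$ and the transfer function $\tilde\cT$ satisfies $\|\cT(\ii\omega)-\tilde\cT(\ii\omega)\|\leq\delta$ for all $\omega\in\Omega$. Its \emph{stiffness} is $\|\cA\|$. The infimum of the stiffness over all $\delta$-regularizations is denoted by $\rho_*(\delta)$, and the infimum over those with $\cD=D$ by $\rho_D(\delta)$.
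\end{definition}

Every pH state-space system with positive definite energy takes the form (\ref{reg}) in suitable coordinates, and $\|\cA\|$ is the norm of its generator with respect to the energy. This is the quantity that enters step size restrictions for explicit time integration. For example, the three-stage Runge--Kutta method of order three does not increase the energy of the unforced system if the step size is at most $1/\|\cA\|$, see \cite{Tad}.

By (\ref{ph}), a regularization with $\cD=D$ requires $D+D^T\geq0$. Conversely, under this condition one can pass to a minimal normalized pH realization and replace $E$ by $E+\eps I$. This classical singular perturbation has error $O(\eps)$ and, for singular $E$, stiffness of order $\eps^{-1}$ or $\eps^{-1/2}$. Thus the criterion of \cite{CM} decides whether $\rho_D(\delta)$ is finite, and two quantitative questions arise.

\medskip
\textbf{Problem 1.} For a positive real system (\ref{sys}) with $D+D^T\geq0$, find the order of growth of $\rho_D(\delta)$ as $\delta\to0$, together with regularizations that attain it.

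\textbf{Problem 2.} For a rational positive real $\cT$, find the order of growth of $\rho_*(\delta)$, together with a pH realization whose feedthrough attains it.
\medskip

Both problems are solved here. Let $\ell=\log(1/\delta)$, and write $f\asymp g$ if $f/g$ lies between two positive constants, which may depend on the system and on $\Omega$, for all small $\delta$. If $\cT-D$ is strictly proper, then $\rho_D$ is bounded. In every other case of Problem~1, $\rho_D(\delta)$ has exactly one of the orders
\begin{equation}\label{list}
\ell^{\gamma}\quad(\gamma=1,\tfrac32,2,\tfrac52,\dots),\qquad
\delta^{-1/2}\ell^{\beta}\quad(\beta=0,\tfrac12,\tfrac32,\tfrac52,\dots),\qquad
\delta^{-1}.
\end{equation}
Theorem~\ref{thm:main} says which one, and all of them occur. For instance, the ideal inductor $\cT(s)=s$ needs stiffness of order $\delta^{-1/2}$, however many states are used. With any resistance $R>0$ in series, $\cT(s)=s+R$ needs only $\ell^{3/2}$, and this order cannot be improved. In Problem~2 the obvious feedthrough, the constant term of $\cT$ at infinity, may be a poor choice. In Example~\ref{ex:shift} it costs $\delta^{-1/2}$, while a skew-symmetric correction of it costs $\ell^{3/2}$.

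We are not aware of earlier work on these two problems. The passivity of a given singular perturbation is analyzed in \cite{SK}. Structure-preserving model reduction \cite{ML,MSMV} aims at few states, and in \cite{ML} the feedthrough is tuned to reduce the error. The realizations in \cite{BPV} are chosen for robustness, with the transfer function held fixed. The closest relatives of our lower bounds are Dahlquist's order barrier \cite{Dah} and the rigidity theorem of Burns and Krantz \cite{BK}. They imply that $\eps^{-1}g(\eps s)$, for one fixed rational positive real function $g\not\equiv s$, approximates $s$ to at most second order in $\eps$. This accounts for the rate $\delta^{-1/2}$ of the ideal inductor within such a family. Other limits on passive approximation over a band follow from sum rules for Herglotz functions \cite{BLG}. The bounds proved below hold for multiport systems, are uniform in the number of states, and are matched by a construction.

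Section~\ref{S2} introduces the subspaces that determine the answer. Problem~1 is treated in Section~\ref{S3} and Problem~2 in Section~\ref{S4}, which also contains the examples. Section~\ref{S5} closes the paper.

\section{Preliminaries}\label{S2}
We first recall the result that allows us to work with normalized pH systems.

\begin{theorem}\label{thm:CM}{\rm\cite[Lemma 6, Theorems 10 and 13]{CM}}
The transfer function of (\ref{sys}) has a minimal realization with the same feedthrough $D$. If (\ref{sys}) is minimal and positive real and $D+D^T\geq0$, then $(Q^TE,Q^TA,Q^TB,C,D)$ is a normalized pH system for some nonsingular $Q$.
\end{theorem}

Since $\rho_D$ depends only on $\cT$, $D$ and $\Omega$, we assume in Sections~\ref{S2} and~\ref{S3} that \emph{(\ref{sys}) is a minimal normalized pH system}. The finite eigenvalues of $(E,A)$ are then the poles of $\cT$, so $sE-A$ is nonsingular on $\ii\Omega$.

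Solutions are allowed to be complex. For two smooth solutions, labeled $a$ and $b$, the relations (\ref{ph}) give
\begin{align}
\frac{d}{dt}\,x_a^HEx_b&=u_a^Hy_b+y_a^Hu_b-2w_a^Hw_b,\label{balance}\\
x_a^HAx_b&=x_a^HE\dot x_b-y_a^Hu_b-u_a^HDu_b+2w_a^HLu_b.\label{pairing}
\end{align}
The first identity is the polarized power balance. The second follows from $Ax_b=E\dot x_b-Bu_b$ and
\[
x_a^HBu_b=(y_a-Du_a)^Hu_b-2(w_a-Lu_a)^HLu_b=y_a^Hu_b+u_a^HDu_b-2w_a^HLu_b .
\]
Neither uses minimality, so both also hold for (\ref{reg}), whose dissipation output is written $\tilde w=\cK z+\cL u$. Applied to time-harmonic solutions, (\ref{balance}) yields
\begin{equation}\label{factor}
\Phi(\omega)=2\,\cW(\ii\omega)^H\cW(\ii\omega),\qquad \cW(s)=L+K(sE-A)^{-1}B.
\end{equation}

The next definition describes the derivatives of a solution at one instant.

\begin{definition}\label{def:chain}
A \emph{chain} is a sequence $(x_i,u_i)_{i\geq0}$ in $\R^n\times\R^m$ with $Ex_{i+1}=Ax_i+Bu_i$ for all $i$. With $w_i=Kx_i+Lu_i$ and $0\leq j\leq\infty$, it is a \emph{$j$-chain} if $w_i=0$ for all $i<j$. The space of first vectors $x_0$ of $j$-chains is denoted by $\cZ_j$, and
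\[
\cV_{-1}=\R^n,\qquad \cV_j=\cZ_j\cap\ker E\quad(0\leq j\leq\infty).
\]
\end{definition}

Thus, for $j\geq0$, the states in $\cV_j$ carry no energy and admit an input for which the dissipation output vanishes to order $j$. Because $\rank[\,E\ \ B\,]=n$, the equation $Ex_{i+1}-Bu_i=Ax_i$ is solvable for every $x_i$. Hence
\begin{equation}\label{recursion}
\cZ_0=\R^n,\qquad
\cZ_{j+1}=\{x\mid Ax+Bu\in E\cZ_j\mbox{ and }Kx+Lu=0\mbox{ for some }u\}.
\end{equation}
This is the usual recursion for output-nulling subspaces, cf.\ \cite{TSH}. The sequence decreases and is constant once two consecutive terms agree, so $\cZ_n=\cZ_{n+1}$. Consequently there are linear maps $\Gamma:\cZ_n\to\cZ_n$ and $\Xi:\cZ_n\to\R^m$ with
\begin{equation}\label{friend}
E\Gamma x=Ax+B\Xi x,\qquad Kx+L\Xi x=0\qquad(x\in\cZ_n).
\end{equation}
It follows that $\cZ_\infty=\cZ_n$ and
\[
\R^n=\cV_{-1}\supset\cV_0=\ker E\supset\cV_1\supset\dots\supset\cV_n=\cV_\infty .
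\]

\begin{lemma}\label{lem:poly}
Let a chain with $Ex_0=0$ be given, and let $0\leq k<\infty$. There are an integer $N\geq k$ and real vector polynomials $X,U$ of degree at most $N$ such that
\begin{equation}\label{polysol}
(sE-A)X(s)=BU(s)
\end{equation}
and $(x_i,u_i)$ is the coefficient of $s^{N-i}$ in $(X,U)$ for $0\leq i\leq k$. For an $\infty$-chain and $k=0$, one can achieve in addition that $KX+LU=0$.
\end{lemma}
\proof
The pencil $[\,sE-A\ \ B\,]$ has full row rank for all $s\in\C$. So there are real matrix polynomials $X_0,U_0$, of degree at most $d$, say, with $(sE-A)X_0-BU_0=I$. Take $N=d+k+1$ and
\[
X(s)=\sum_{i=0}^Nx_is^{N-i}+X_0(s)Ex_{N+1},\qquad
U(s)=\sum_{i=0}^Nu_is^{N-i}+U_0(s)Ex_{N+1}.
\]
The two sums contribute $-Ex_{N+1}$ to $(sE-A)X-BU$, and the other two terms contribute $Ex_{N+1}$. This proves the first assertion.

For an $\infty$-chain we have $x_1\in\cZ_n$. Let $N=\dim\cZ_n$, let $\chi$ be the monic characteristic polynomial of $\Gamma$, and set
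\[
X(s)=\chi(s)\bigl(x_0+(sI-\Gamma)^{-1}x_1\bigr),\qquad
U(s)=\chi(s)\bigl(u_0+\Xi(sI-\Gamma)^{-1}x_1\bigr).
\]
Then (\ref{polysol}) and $KX+LU=0$ follow from (\ref{friend}), $Ex_0=0$, $Ex_1=Ax_0+Bu_0$ and $w_0=0$.
\eproof

\begin{corollary}\label{cor:basic}
(a) $E$ is singular if and only if $\cT-D$ is not strictly proper.

(b) If $\Phi(\omega)$ is nonsingular for some $\omega\in\R$, then $\cV_\infty=\{0\}$.

(c) If $\Phi\equiv0$, then $\cV_\infty=\ker E$.
\end{corollary}
\proof
By (\ref{polysol}), $(\cT-D)U=CX$ and $\cW U=KX+LU$.

(a) If $0\neq x_0\in\ker E$, then $Cx_0\neq0$ by minimality. So $CX$ has degree $N\geq\deg U$, and $\cT-D$ is not strictly proper. The converse is clear.

(b) For $x_0\in\cV_\infty$ we can choose $U$ with $\cW U=0$. By (\ref{factor}), $\cW$ has full column rank as a rational matrix. Hence $U=0$, $X=0$ and $x_0=0$.

(c) Here $\cW=0$. For every chain with $Ex_0=0$ and every $k$, the vectors $w_0,\dots,w_k$ are coefficients of $KX+LU=0$.
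\eproof

\section{Solution of Problem 1.}\label{S3}
To the subspaces $\cV_j$ we attach the weights
\begin{equation}\label{weights}
\lambda_{-1}=1,\qquad\lambda_j=\ell^{\,j+1/2}\quad(0\leq j<\infty),\qquad\lambda_\infty=\delta^{-1/2}.
\end{equation}
With $\J=\{-1,0,\dots,n-1,\infty\}$ and the convention $\max\emptyset=0$, let
\begin{equation}\label{Lambda}
\Lambda(\delta)=\max\{\lambda_j\lambda_k\mid j,k\in\J,\ \xi^TA\eta\neq0\mbox{ for some }\xi\in\cV_j,\ \eta\in\cV_k\}.
\end{equation}
Our aim is to show that $\rho_D(\delta)\asymp\ell+\Lambda(\delta)$ if $E$ is singular. This takes one lemma for the upper bound and two for the lower bound. The letter $c$ stands for positive constants that may depend on the system, on $\Omega$, and on integers, chains or solutions that have been fixed. They never depend on $\delta$, on the parameters $p$ and $\eps$ below, or on the regularization.

The idea of the construction is to store some of the dissipated energy for a while, and to tie the algebraic variables to this store. For an integer $p\geq n$, define the block matrices
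\[
F=\begin{bmatrix}I_r&&0\\ \vdots&\ddots&\\ I_r&\cdots&I_r\end{bmatrix}\in\R^{rp\times rp},\qquad
\one=\begin{bmatrix}I_r\\ \vdots\\ I_r\end{bmatrix}\in\R^{rp\times r},
\]
so that $F+F^T=I+\one\one^T$, $\|F\|\leq p$ and $\|\one\|=p^{1/2}$. The system $\dot v=-Fv+\one w$ is the Laguerre filter that records the past of $w$, see e.g.\ \cite{HiPPO}. We append it to (\ref{sys}) and add a perturbation $\eps>0$, which gives
\begin{equation}\label{ext}
\hat E=\begin{bmatrix}E+\eps I&0\\0&I\end{bmatrix},\quad
\hat A=\begin{bmatrix}A&0\\ \one K&-F\end{bmatrix},\quad
\hat B=\begin{bmatrix}B\\ \one L\end{bmatrix},\quad
\hat C=\begin{bmatrix}C&0\end{bmatrix}.
\end{equation}
Let $\cS$ be the linear space of the tuples $(x_0,w_0,\dots,w_{n-1})$ that come from chains. For $v=(v_0,\dots,v_{p-1})$ with $v_k\in\R^r$, put
\begin{equation}\label{trial}
\mu_i(v)=\sum_{k=0}^{p-1}\binom ki v_k,\qquad
\cX_p=\{(x,v)\mid(x,\mu_0(v),\dots,\mu_{n-1}(v))\in\cS\}.
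\end{equation}
Finally, choose a real matrix $V$ with range $\cX_p$ and $V^T\hat EV=I$, and form the Galerkin projection
\begin{equation}\label{galerkin}
\cA=V^T\hat AV,\qquad\cB=V^T\hat B,\qquad\cC=\hat CV,\qquad\cD=D.
\end{equation}

\begin{lemma}\label{lem:upper}
There are $c_1,c_2>0$ such that, for all small $\delta$, the system (\ref{galerkin}) with $p=\lceil c_1\ell\rceil$ and $\eps=c_2\delta$ is a $\delta$-regularization. It has at most $n+rp$ states, and $\|\cA\|\leq c\,(\ell+\Lambda(\delta))$.
\end{lemma}
\proof
Step 1 (structure): For $e=(x,v)$ and $w=Kx+Lu$, the relations (\ref{ph}) and $F+F^T=I+\one\one^T$ give
\begin{equation}\label{extdiss}
\re\bigl(u^H(\hat Ce+Du)-e^H(\hat Ae+\hat Bu)\bigr)
=\tfrac12|w|^2+\tfrac12|w-\one^Tv|^2+\tfrac12|v|^2\geq0 .
\end{equation}
Inserting $e=Vz$ shows that $\left[\begin{smallmatrix}-\cA&-\cB\\ \cC&D\end{smallmatrix}\right]$ has a positive semidefinite symmetric part. So (\ref{galerkin}) is a normalized pH system.

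Step 2 (uniform stability): In this step and the next, $\cS$ and $\cX_p$ are complexified, $s\in\ii\Omega$, and $\eps$ is so small that $(s(E+\eps I)-A)^{-1}$ is uniformly bounded on $\ii\Omega$. We claim that
\begin{equation}\label{stab}
e=(x,v)\in\cX_p,\quad V^T(s\hat E-\hat A)e=V^Tf\qquad\Longrightarrow\qquad|e|\leq c|f|.
\end{equation}
Testing the equation with $e$ and using (\ref{extdiss}) with $u=0$, we obtain
\begin{equation}\label{stab1}
|Kx|^2+|v|^2\leq2|f||e|.
\end{equation}
Call a vector $v'$ \emph{short} if $v'_k=0$ for $k\geq n$. On short vectors, $v'\mapsto(\mu_0(v'),\dots,\mu_{n-1}(v'))$ is a unit triangular bijection that does not depend on $p$. Since $\cZ_0=\R^n$, every $x'\in\C^n$ can therefore be completed to $(x',v')\in\cX_p$ with $v'$ short and $|v'|\leq c|x'|$. Then $F^Tv'$ is short as well, and $|F^Tv'|+|\one^Tv'|\leq c|x'|$. Testing with $(x',v')$ gives
\[
|x'^H(s(E+\eps I)-A)x|\leq c|x'||f|+|v'^H(sv+Fv-\one Kx)|\leq c|x'|\,(|f|+|v|+|Kx|).
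\]
Hence $|x|\leq c(|f|+|v|+|Kx|)$. Together with (\ref{stab1}), this yields $|e|^2\leq c(|f|^2+|f||e|)$, and (\ref{stab}) follows. The case $f=0$ shows that $\cA$ has no eigenvalue in $\ii\Omega$.

Step 3 (error): Let $\theta=\max_{s\in\ii\Omega}|s/(1+s)|$, so that $\theta<1$. For $|u|=1$ set
\[
x=(sE-A)^{-1}Bu,\qquad w=Kx+Lu,\qquad v_k=\frac{s^k}{(1+s)^{k+1}}\,w\quad(0\leq k<p).
\]
Summing a geometric series gives $(sI+F)v=\one w$. Moreover,
\[
\sum_{k=0}^\infty\binom ki\frac{s^k}{(1+s)^{k+1}}=s^i,
\]
so $|\mu_i(v)-s^iw|\leq cp^n\theta^p$ for $i<n$. Choose a short $v'$ with $\mu_i(v+v')=s^iw$ for $i<n$ and $|v'|\leq cp^n\theta^p$. The real and imaginary parts of $(s^ix,s^iu)_{i\geq0}$ are chains, so $\hat x=(x,v+v')$ lies in $\cX_p$. Its residual is
\[
f=(s\hat E-\hat A)\hat x-\hat Bu=\bigl(\eps sx,\ (sI+F)v'\bigr).
\]
Apply (\ref{stab}) to $e=\hat x-V(sI-\cA)^{-1}\cB u$. Since $\hat Ce=(\cT(s)-\tilde\cT(s))u$, we get
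\[
\|\cT(s)-\tilde\cT(s)\|\leq c\,(\eps+p^{n+1}\theta^p).
\]
For $c_1=2/\log(1/\theta)$ and a sufficiently small $c_2$, this is at most $\delta$ when $\delta$ is small.

Step 4 (stiffness): For $-1\leq j<n$, let $P_j$ be the orthogonal projector onto $\cV_j\cap\cV_{j+1}^\perp$, and let $P_\infty$ be the one onto $\cV_\infty$. These projectors sum to $I$. For $-1\leq j<n$, the linear map $(x_0,w_0,\dots,w_{n-1})\mapsto P_jx_0$ on $\cS$ vanishes whenever $Ex_0=0$ and $w_i=0$ for all $i\leq j$, because then $x_0\in\cV_{j+1}$. Therefore
\[
|P_jx|\leq c\Bigl(|Ex|+\sum_{i=0}^{j}|\mu_i(v)|\Bigr)\qquad\mbox{for }(x,v)\in\cX_p .
\]
Let $e=(x,v)\in\cX_p$ with $e^T\hat Ee=1$. Then $|Ex|\leq c$, $|v|\leq1$ and $|x|\leq\eps^{-1/2}$, and the Cauchy--Schwarz inequality gives $|\mu_i(v)|\leq p^{i+1/2}$. Thus $|P_jx|\leq c\lambda_j$ for all $j\in\J$. If $e'=(x',v')$ is a second vector of this kind, then
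\[
|x'^TAx|\leq\sum_{j,k\in\J}|(P_jx')^TA\,P_kx|\leq c\Lambda(\delta).
\]
In particular, $|Kx|^2=-x^TAx\leq c\Lambda(\delta)$. Hence
\[
|e'^T\hat Ae|\leq|x'^TAx|+p^{1/2}|Kx|+p\leq c\,(\ell+\Lambda(\delta)).
\]
The supremum of the left-hand side over $e$ and $e'$ is $\|\cA\|$.
\eproof

For the lower bound we probe a regularization with inputs whose frequencies lie in $\Omega$, where its behavior is known. A function in $L^2(\R)$ is called \emph{band-limited} if it is a Fourier integral over the functions $e^{\ii\omega t}$, $\omega\in\Omega$. Such a function $g$ is smooth, its derivatives are band-limited, it tends to zero as $t\to\pm\infty$, and $|g(0)|+\|\dot g\|_2\leq c\|g\|_2$. Here $\|\cdot\|_2$ is the norm of $L^2(\R)$. The norm of $L^2(-\infty,0)$ is denoted by $\|\cdot\|_-$.

We need band-limited functions that look, for $t\leq0$, like pulses of width $1/p$. They have to be very large for $t>0$, a phenomenon known from superoscillations \cite{FK}. The formula that we use is modeled on the Kaiser window \cite{KS}.

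\begin{lemma}\label{lem:pulse}
Let $N\geq0$ be an integer. For every real $p\geq1$ there is a band-limited scalar function $h_p$ with $h_p^{(i)}(0)=0$ for $i<N$, $h_p^{(N)}(0)=1$, and
\[
\|h_p\|_2\leq ce^{\sigma p},\qquad\|h_p^{(i)}\|_-\leq cp^{\,i-N-1/2}\quad(0\leq i\leq N+1).
\]
\end{lemma}
\proof
With $\nu=4N+4$, define
\[
\Psi(\zeta)=\Bigl(\frac{\sin\sqrt\zeta}{\sqrt\zeta}\Bigr)^{\nu},\qquad
\zeta(t)=\frac{\sigma^2}{\nu^2}\,t(t-p),\qquad
h_p(t)=\frac{t^N}{N!}\,e^{\ii\omega_0t}\,\Psi(\zeta(t)).
\]
The function $\Psi$ is entire, $\Psi(0)=1$, and $|\Psi(\zeta)|\leq e^{\nu\sqrt{|\zeta|}}$. On $[0,\infty)$, it and each of its derivatives are $O((1+\zeta)^{-\nu/2})$. The conditions at $t=0$ are immediate.

For $t\leq0$ put $\tau=1+p|t|$. Then $\tau\leq c(1+\zeta(t))$, $|\dot\zeta(t)|\leq cp\tau$, $|\ddot\zeta(t)|\leq c$ and $|t|\leq\tau/p$. So, for $k\leq N+1$, the $k$th derivative of $\Psi(\zeta(t))$ is bounded by $cp^k\tau^{k-\nu/2}$, and that of $t^Ne^{\ii\omega_0t}$ by $cp^{k-N}\tau^N$. The product rule gives
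\[
|h_p^{(i)}(t)|\leq cp^{\,i-N}\tau^{N+i-\nu/2}\leq cp^{\,i-N}\tau^{-1}\qquad(i\leq N+1).
\]
As $\int_{-\infty}^0\tau^{-2}dt=1/p$, the bounds on $\|h_p^{(i)}\|_-$ follow.

For $0\leq t\leq p$ we have $|h_p(t)|\leq p^Ne^{\sigma p/2}$. For $t\geq p$ put $\tau=1+p(t-p)$. Then $t\leq p\tau$ and $\tau\leq c(1+\zeta(t))$, so $|h_p(t)|\leq cp^N\tau^{-1}$. Altogether $\|h_p\|_2\leq cp^{N+1/2}e^{\sigma p/2}\leq ce^{\sigma p}$. Finally, $e^{-\ii\omega_0t}h_p(t)$ is entire of exponential type at most $\sigma$, so $h_p$ is band-limited by the Paley--Wiener theorem.
\eproof

A band-limited input $u$ determines a unique band-limited solution $(x,y,w)$ of (\ref{sys}). It also determines a unique band-limited solution $(z,\tilde y,\tilde w)$ of any regularization, which we call its \emph{response}. The next lemma shows that a state in $\cV_j$ must be represented by a small state of the regularization. Let
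\[
p_\delta=\frac{\ell}{4\sigma},
\]
and let $\delta$ be so small that $p_\delta>1$.

\begin{lemma}\label{lem:probe}
There are band-limited solutions of (\ref{sys}) as described below, such that the response of every $\delta$-regularization, with any feedthrough, satisfies $|\tilde y(0)-y(0)|\leq c\delta^{1/2}$ and the stated bounds.

(a) Given a $j$-chain with $j<\infty$ and $Ex_0=0$, and given $p\in[1,p_\delta]$, there is a solution with $x(0)=x_0$, $u(0)=u_0$ and
\[
|z(0)|\leq cp^{-j-1/2},\qquad|\dot z(0)|\leq cp^{1/2},\qquad|\tilde w(0)|^2\leq cp^{-j}.
\]

(b) Given an $\infty$-chain with $Ex_0=0$, there is a solution with $x(0)=x_0$, $u(0)=u_0$ and
\[
|z(0)|\leq c\delta^{1/2},\qquad|\dot z(0)|\leq c,\qquad|\tilde w(0)|^2\leq c\delta^{1/2}.
\]

(c) There is a solution, independent of $\delta$, with any prescribed value of $x(0)$, and there is one with any prescribed value of $u(0)$. For these, $|z(0)|+|\dot z(0)|+|\tilde w(0)|\leq c$.
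\end{lemma}
\proof
For every band-limited input, Plancherel's theorem gives $\|\tilde y-y\|_2\leq\delta\|u\|_2$, and so $|\tilde y(0)-y(0)|\leq c\delta\|u\|_2$. Integrate the power balance (\ref{balance}) of both systems over $(-\infty,0)$, first for the input $u$ and then for $\dot u$. Comparing the supplied energies, we find
\begin{align}
\tfrac12|z(0)|^2+\|\tilde w\|_-^2&\leq\tfrac12x(0)^HEx(0)+\|w\|_-^2+\delta\|u\|_2^2,\label{en0}\\
\tfrac12|\dot z(0)|^2+\|\dot{\tilde w}\|_-^2&\leq\tfrac12\dot x(0)^HE\dot x(0)+\|\dot w\|_-^2+c\delta\|u\|_2^2.\label{en1}
\end{align}
In addition,
\begin{equation}\label{en2}
|\tilde w(0)|^2\leq2\|\tilde w\|_-\|\dot{\tilde w}\|_-,\qquad
\dot x(0)^HE\dot x(0)\leq c|E\dot x(0)|^2=c|Ax(0)+Bu(0)|^2 .
\end{equation}

(a) Take $X,U,N$ from Lemma~\ref{lem:poly} with $k=j$, and set $x=X(\frac d{dt})h_p$ and $u=U(\frac d{dt})h_p$. This is a band-limited solution with $x(0)=x_0$ and $u(0)=u_0$. Since $KX+LU$ has degree at most $N-j$, Lemma~\ref{lem:pulse} gives
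\[
\|w\|_-\leq cp^{-j-1/2},\qquad\|\dot w\|_-\leq cp^{1/2},\qquad\|u\|_2\leq ce^{\sigma p_\delta}=c\delta^{-1/4}.
\]
Also $\delta\|u\|_2^2\leq c\delta^{1/2}\leq cp^{-2j-1}$, because $p\leq p_\delta$. The right-hand sides of (\ref{en0}) and (\ref{en1}) are thus at most $cp^{-2j-1}$ and $cp$, respectively. With (\ref{en2}) the bounds follow.

(b) Use the last part of Lemma~\ref{lem:poly} and $h_1$ in the same way. Now $w=0$ and $\|u\|_2\leq c$, so the right-hand sides of (\ref{en0}) and (\ref{en1}) are at most $c\delta$ and $c$.

(c) For any fixed solution the bounds follow from (\ref{en0})--(\ref{en2}), and $u(0)$ can clearly be prescribed. Suppose that $\eta\in\C^n$ is orthogonal to all values $x(0)$. Then $\eta^H(sE-A)^{-1}B$ vanishes on $\ii\Omega$, hence identically. Expanding it at a point $s_0$ where $s_0E-A$ is nonsingular gives $\eta^HE_0^kB_0=0$ for all $k\geq 0$, where $E_0=(s_0E-A)^{-1}E$ and $B_0=(s_0E-A)^{-1}B$. By complete controllability, $(E_0,B_0)$ passes the Hautus test. Thus $\eta=0$.
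\eproof

These lemmas lead to the main result.

\begin{theorem}\label{thm:main}
Let (\ref{sys}) be a minimal normalized pH system with singular $E$ and without poles in $\ii\Omega$, and let $\Lambda$ be given by (\ref{weights}) and (\ref{Lambda}). Then
\[
\rho_D(\delta)\asymp\log\frac1\delta+\Lambda(\delta)\qquad(\delta\to0).
\]
This order is attained by the regularizations (\ref{galerkin}), which have $O(\log(1/\delta))$ states.
\end{theorem}
\proof
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, take any $\delta$-regularization with $\cD=D$. By (\ref{ph}), $\|\cL\|=\|L\|$. All signals below are evaluated at $t=0$, and all limits refer to $\delta\to0$ and are uniform in the regularization.

Fix $-1\leq j\leq\infty$ and $\xi\in\cV_j$. Lemma~\ref{lem:probe}, with $p=p_\delta$ in case (a), provides a solution with $x=\xi$, for which $u$ and $y$ do not depend on $\delta$ and
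\begin{equation}\label{summary}
|z|\leq c/\lambda_j,\qquad|\dot z|\leq c\ell^{1/2},\qquad\tilde y\to y,\qquad\tilde w\to0\ \mbox{ if }j\geq1 .
\end{equation}

Step 1: Let $\xi_a\in\cV_j$ and $\xi_b\in\cV_k$ satisfy $\xi_a^TA\xi_b\neq0$, where $j\geq1$. Take the corresponding solutions. We have $E\xi_a=0$ and $w_a=0$, so (\ref{pairing}) for the two systems reads
\begin{align*}
\xi_a^TA\xi_b&=-y_a^Hu_b-u_a^HDu_b,\\
z_a^H\cA z_b&=z_a^H\dot z_b-\tilde y_a^Hu_b-u_a^HDu_b+2\tilde w_a^H\cL u_b .
\end{align*}
By (\ref{summary}), $|z_a^H\dot z_b|\leq c\ell^{1/2}/\lambda_j\to0$, $\tilde y_a\to y_a$ and $\tilde w_a\to0$. Hence $z_a^H\cA z_b\to\xi_a^TA\xi_b\neq0$, and for small $\delta$
\begin{equation}\label{lower}
\|\cA\|\geq\frac{|z_a^H\cA z_b|}{|z_a||z_b|}\geq c\lambda_j\lambda_k .
\end{equation}

Step 2: The bound $\|\cA\|\geq c\lambda_j\lambda_k$ also holds if $\xi_a^TA\xi_b\neq0$ with $j\leq0$ and $k\geq1$. If $\xi_b^TA\xi_a\neq0$, this is Step~1 with the two vectors exchanged. Otherwise $\xi_a^T(A+A^T)\xi_b\neq0$, so $K\xi_b\neq0$ and $\xi_b^TA\xi_b\neq0$. Then Step~1 gives $\|\cA\|\geq c\lambda_k^2\geq c\lambda_j\lambda_k$.

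For $j,k\leq0$ we have $\lambda_j\lambda_k\leq\ell$. It therefore remains to prove that $\|\cA\|\geq c\ell$.

Step 3: Suppose that some nonzero $\xi\in\ker E$ satisfies $A\xi\in\im E$. Then $|K\xi|^2=-\xi^TA\xi=0$, so $\xi\in\cV_1$ by (\ref{recursion}) with $u=0$. Regularity of the pencil gives $A\xi\neq0$. Step~2 with $j=-1$ and $k=1$ yields $\|\cA\|\geq c\ell^{3/2}$.

Step 4: If there is no such $\xi$, then $\R^n=\im E\oplus A\ker E$. So every $u_0\in\R^m$ occurs in a chain with $Ex_0=0$. Put $\varrho=\max(1,\|\cA\|)$. We may assume that $\varrho\leq p_\delta$, since otherwise we are done. Lemma~\ref{lem:probe}(a) with $j=0$ and $p=\varrho$ gives
\[
|\cB u_0|=|\dot z-\cA z|\leq c\varrho^{1/2}.
\]
Letting $u_0$ run through a basis, we get $\|\cB\|\leq c\varrho^{1/2}$. By (\ref{ph}), $\|\cK\|^2\leq\varrho$ and
\[
\|\cC\|\leq\|\cB\|+2\|\cK\|\|\cL\|\leq c\varrho^{1/2}.
\]
Now apply (\ref{summary}) to a nonzero $\xi\in\cV_0=\ker E$. Then $\cC z=\tilde y-Du\to C\xi$, which is nonzero by minimality, while $|\cC z|\leq c\varrho^{1/2}\ell^{-1/2}$. Hence $\varrho\geq c\ell$, and so $\|\cA\|\geq c\ell$ for small $\delta$.
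\eproof

\begin{corollary}\label{cor:gap}
Under the assumptions of Theorem~\ref{thm:main}, $\rho_D(\delta)$ has one of the orders (\ref{list}), and this order does not depend on $\Omega$. Moreover, the following statements hold.

(a) The order is a power of $\log(1/\delta)$ if and only if $\cV_\infty=\{0\}$. This is the case whenever $\Phi(\omega)$ is nonsingular for some $\omega\in\R$.

(b) If $\Phi\equiv0$, then the order is $\delta^{-1/2}$ if $\xi^TA\eta=0$ for all $\xi,\eta\in\ker E$, and $\delta^{-1}$ otherwise. It is attained by replacing $E$ with $E+\eps I$ for a suitable $\eps\asymp\delta$.
\end{corollary}
\proof
The list (\ref{list}) contains all products $\lambda_j\lambda_k$ that are at least of order $\ell$. A nonzero $\xi\in\cV_\infty$ satisfies $A\xi\neq0$ by regularity, which forces $\Lambda(\delta)\geq\delta^{-1/2}$. With Corollary~\ref{cor:basic} this gives (a) and the orders in (b). The perturbation $E+\eps I$ has error $O(\eps)$ on $\ii\Omega$ and stiffness $\|(E+\eps I)^{-1/2}A(E+\eps I)^{-1/2}\|$. In the two cases of (b) this is $O(\eps^{-1/2})$ and $O(\eps^{-1})$, respectively.
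\eproof

Polylogarithmic stiffness cannot be reached without adding many states.

\begin{proposition}\label{prop:dim}
Under the assumptions of Theorem~\ref{thm:main}, there is a constant $c$ such that every $\delta$-regularization with $\cD=D$ and $q$ states satisfies
\[
\bigl(c\max(1,\|\cA\|)\bigr)^{n+q}\geq1/\delta .
\]
\end{proposition}
\proof
By Corollary~\ref{cor:basic}(a), the Laurent series at infinity of some entry of $\cT-D$ contains a term $\alpha s^k$ with $\alpha\neq0$ and $k\geq0$. The corresponding entry $g$ of $\cT-\tilde\cT$ contains the same term. Write $g=g_1/g_2$ with $g_2(s)=\det(sE-A)\det(sI-\cA)$. Both polynomials have degree at most $d=n+q$. Take $R=c\max(1,\|\cA\|)\geq1$ so large that the disk $|s|\leq R$ contains $\ii\Omega$ and the zeros of $g_2$. For $|s|=2R$, a comparison of linear factors gives $\max_{\ii\Omega}|g_2|\leq2^d|g_2(s)|$. Bernstein's bound for the growth of a polynomial away from an interval gives
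\[
|g_1(s)|\leq(cR)^d\max_{\ii\Omega}|g_1|\leq(cR)^d\,\delta\max_{\ii\Omega}|g_2| .
\]
Cauchy's estimate on the circle $|s|=2R$ now yields $|\alpha|\leq(2cR)^d\delta$, and the claim follows after enlarging $c$.
\eproof

So the stiffness of a family of bounded dimension grows at least like a positive power of $1/\delta$. Polylogarithmic stiffness requires $q\geq c\ell/\log\ell$, and in that regime the dimension of (\ref{galerkin}) is optimal up to a factor of order $\log\ell$.

\begin{remark}\label{rem:passive}{\rm
The growth of $\rho_D$ is caused by passivity. By Runge's theorem, $\cT-D$ is a uniform limit on $\ii\Omega$ of real matrix polynomials in $1/(s+1)$ without constant term. These have realizations in which $\cA+I$ is a block shift, so that $\cA+\cA^T\leq0$ and $\|\cA\|\leq2$. Stable approximations with feedthrough $D$ thus exist with bounded stiffness.

It also matters that stiffness is measured by a norm. For $\cT=1$ and $D=0$, the positive real functions $1-(s/(s+1))^p$ converge geometrically on $\ii\Omega$ and have all their poles at $-1$. Theorem~\ref{thm:main}, which gives $\rho_0(\delta)\asymp\ell$ here, is therefore not a statement about the spectral radius.}
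\end{remark}

So far the feedthrough was prescribed. We now allow it to be chosen.

\section{Port-Hamiltonian realizations with optimal feedthrough}\label{S4}
A rational positive real function can be written as $\cT(s)=sM_1+\cT_f(s)$, where $M_1=M_1^T\geq0$ and $\cT_f$ is proper and positive real. By the positive real lemma, $\cT_f$ has a minimal normalized pH realization $(I,A_f,B_f,C_f,M_0)$, with matrices $K_f,L_f$ in (\ref{ph}), see \cite{AV}. If $M_1=0$, then this realization is a $\delta$-regularization for all $\delta$, and $\rho_*$ is bounded. So let $M_1\neq0$, and write $M_1=G^TG$ with $G$ of full row rank.

For a real matrix $H$ of the same size as $G$, consider
\begin{equation}\label{sysH}
\begin{gathered}
E=\begin{bmatrix}I&0&0\\0&I&0\\0&0&0\end{bmatrix},\quad
A=\begin{bmatrix}A_f&0&0\\0&0&I\\0&-I&0\end{bmatrix},\quad
B=\begin{bmatrix}B_f\\H\\G\end{bmatrix},\\
C=\begin{bmatrix}C_f&H^T&G^T\end{bmatrix},\qquad D_H=M_0+G^TH-H^TG .
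\end{gathered}
\end{equation}
The second and third state components equal $Gu$ and $G\dot u-Hu$, so (\ref{sysH}) realizes $\cT$. It is a normalized pH system with $K=[\,K_f\ \ 0\ \ 0\,]$ and $L=L_f$. It is minimal, because the lower right $2\times2$ block of $sE-A$ is nonsingular for all $s$ and $G$ has full row rank. For $H=0$ it is a minimal version of the realization in \cite{CGH} and \cite[Remark 4]{CM}. The general case arises from this one by the substitution (\ref{shift}) with $W^T=[\,0\ \ 0\ \ H^T\,]$, followed by its dual $(B,D)\mapsto(B+AW,D+CW)$.

The answer to Problem~2 depends on how fast the losses can decay at high frequencies in the directions in which $\cT$ is improper.

\begin{definition}\label{def:kappa}
Let $M_1\neq0$. We denote by $\kappa\in\{0,1,\dots,\infty\}$ the supremum of the integers $k\geq0$ for which there is a real vector polynomial $f(s)$ in $1/s$ with
\[
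M_1f(\infty)\neq0,\qquad f(\ii\omega)^H\Phi(\omega)f(\ii\omega)=O(\omega^{-2k})\quad(\omega\to\infty).
\]
\end{definition}

Since $\Phi$ is bounded at infinity, $k=0$ is always admissible. For $m=1$, either $\Phi\equiv0$ and $\kappa=\infty$, or $\Phi(\omega)$ behaves like a positive multiple of $\omega^{-2\kappa}$.

\begin{lemma}\label{lem:H}
(a) For every $H$, the system (\ref{sysH}) has a $(\kappa+1)$-chain with $Ex_0=0$, $u_0=0$ and $x_0\neq0$. Here $\infty+1=\infty$.

(b) If $\kappa<\infty$, then $H$ can be chosen such that $\cV_{\kappa+2}=\{0\}$.
\end{lemma}
\proof
The chains of (\ref{sysH}) with $Ex_0=0$ correspond one-to-one to the sequences $(u_i)$ with $Gu_0=0$. They satisfy
\begin{equation}\label{chainH}
x_0=(0,\,0,\,Gu_1-Hu_0),\qquad\sum_{i\geq0}w_is^{-i}=\cW(s)\sum_{i\geq0}u_is^{-i}
\end{equation}
in the sense of formal power series, where $\cW(s)=L_f+K_f(sI-A_f)^{-1}B_f$. Let $\cR_j$ be the space of the pairs $(u_0,Gu_1)$ that belong to such $j$-chains. It does not depend on $H$.

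A sequence with $u_0=0$ gives a $(k+1)$-chain exactly when $f=u_1+u_2s^{-1}+\cdots$ satisfies $\cW f=O(s^{-k})$. As $\cW$ is proper, $f$ may be truncated after the term $s^{-k}$. By (\ref{factor}), for finite $k\geq0$ the space $\cR_{k+1}$ therefore contains a nonzero pair with $u_0=0$ if and only if $k\leq\kappa$.

This proves (a) for finite $\kappa$. For $\kappa=\infty$, take $k=n$, the dimension of (\ref{sysH}). Then $x_1\in\cZ_n=\cZ_\infty$, and the chain can be continued from $x_1$ as an $\infty$-chain.

If $\kappa<\infty$, then $\cR_{\kappa+2}$ is the graph of a linear map on a subspace of $\R^m$. So there is a matrix $H$ with
\begin{equation}\label{chooseH}
Hu_0=Gu_1\qquad\mbox{for all }(u_0,Gu_1)\in\cR_{\kappa+2},
\end{equation}
and (b) follows from (\ref{chainH}).
\eproof

\begin{theorem}\label{thm:free}
Let $\cT$ be a real rational positive real function with $M_1\neq0$ and without poles in $\ii\Omega$. Choose $H$ as in (\ref{chooseH}) if $\kappa<\infty$, and arbitrarily if $\kappa=\infty$. Then, as $\delta\to0$,
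\[
\rho_*(\delta)\asymp\rho_{D_H}(\delta)\asymp
\begin{cases}\bigl(\log(1/\delta)\bigr)^{\kappa+3/2}&\mbox{if }\kappa<\infty,\\[2pt]
\delta^{-1/2}&\mbox{if }\kappa=\infty.\end{cases}
\]
\end{theorem}
\proof
The right-hand side is $\lambda_{\kappa+1}$. In (\ref{sysH}) we have $\xi^TA\eta=0$ for all $\xi,\eta\in\ker E$, so only pairs with $j=-1$ or $k=-1$ contribute to (\ref{Lambda}). Hence $\Lambda(\delta)\leq\lambda_{\kappa+1}$ for small $\delta$, where for finite $\kappa$ we use Lemma~\ref{lem:H}(b). Theorem~\ref{thm:main} gives $\rho_*(\delta)\leq\rho_{D_H}(\delta)\leq c\lambda_{\kappa+1}$.

For the lower bound, consider any $\delta$-regularization. Its feedthrough may depend on $\delta$ and need not be bounded, so we use (\ref{balance}) in place of (\ref{pairing}). Take the chain from Lemma~\ref{lem:H}(a). Minimality gives $Cx_0\neq0$. Let solution $a$ be obtained from this chain by Lemma~\ref{lem:probe}(a) with $p=p_\delta$, or by Lemma~\ref{lem:probe}(b). Let solution $b$ be obtained from Lemma~\ref{lem:probe}(c) with $u_b(0)=Cx_0$. At $t=0$ we have $u_a=0$, hence $\dot z_a=\cA z_a$ and $y_a=Cx_0$. The power balance of the regularization becomes
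\[
z_b^H\cA z_a=u_b^H\tilde y_a-\dot z_b^Hz_a-2\tilde w_b^H\tilde w_a .
\]
Here $z_b$, $\dot z_b$ and $\tilde w_b$ are bounded, $|z_a|\leq c/\lambda_{\kappa+1}$, $\tilde w_a\to0$ and $\tilde y_a\to Cx_0$, all uniformly in the regularization. Thus $z_b^H\cA z_a\to|Cx_0|^2>0$, which implies $\|\cA\|\geq c\lambda_{\kappa+1}$.
\eproof

A regularization of optimal order is therefore obtained by the following procedure.
\begin{enumerate}
\item Determine a minimal normalized pH realization.
\begin{itemize}
\item If $D$ is prescribed and $D+D^T\geq0$, use Theorem~\ref{thm:CM}.
\item If $D$ is free, use the realization of $\cT_f$ when $M_1=0$, and (\ref{sysH}) with $H$ as in Theorem~\ref{thm:free} otherwise.
\end{itemize}
If $E$ is nonsingular, transform it to $I$ by a congruence and stop.
\item Compute $\cS$ from the first $n$ chain equations.
\item Choose $p$ and $\eps$ as in Lemma~\ref{lem:upper}, and form (\ref{ext}), (\ref{trial}) and (\ref{galerkin}).
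\end{enumerate}

We close this section with three examples.

\begin{example}\label{ex:CM}{\rm
In \cite[Example 3]{CM}, the substitution (\ref{shift}) produces the realization
\[
E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad A=-I,\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&-1\end{bmatrix},\quad D=1
\]
of $\cT(s)=1/(s+1)$. It is minimal, and it is normalized with $K=I$ and $L=[\,0\ \ {-1}\,]^T$. A chain with $Ex_0=0$ has $x_0=(0,u_0)$, $w_0=0$ and $w_1=(u_0,0)$. So $\cV_1=\ker E$ and $\cV_2=\{0\}$, and Theorem~\ref{thm:main} gives $\rho_1(\delta)\asymp\lambda_1^2=\ell^3$. The perturbation $E+\eps I$ with $\eps\asymp\delta$ has stiffness of order $\delta^{-1}$.}
\end{example}

\begin{example}\label{ex:all}{\rm
All orders in (\ref{list}) occur. Define positive real functions by $t_0=1$, $t_k=1/(s+t_{k-1})$ and $t_\infty=0$. On the imaginary axis $\re t_k=\re t_{k-1}/|s+t_{k-1}|^2$, so $\omega^{2k}\re t_k(\ii\omega)\to1$ for finite $k$.

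The function $\cT(s)=s+t_k(s)$ has $\kappa=k$ and $D_H=t_k(\infty)$. Theorem~\ref{thm:free} gives the orders $\ell^{k+3/2}$ and, for $k=\infty$, the order $\delta^{-1/2}$.

For the remaining orders, let $0\leq j,k\leq\infty$ and couple two such ports by a gyrator,
\[
\cT=\diag(t_j,t_k)+J,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad D=\diag(t_j(\infty),t_k(\infty)).
\]
Take a minimal normalized state-space realization of $\diag(t_j,t_k)$, append the equation $0=J\xi+u$, and add $\xi$ to the output. The result is a minimal normalized pH realization of $\cT$ with feedthrough $D$. Its chains with $Ex_0=0$ have $x_0=(0,Ju_0)$ and satisfy the second relation in (\ref{chainH}). By (\ref{factor}), such an $x_0$ lies in $\cV_i$ if and only if the first entry of $u_0$ vanishes in case $i>j$ and the second vanishes in case $i>k$. For two such vectors, $x_0^TAx_0'=u_0^TJu_0'$. Hence $\rho_D(\delta)\asymp\lambda_j\lambda_k$, which yields the orders $\ell^{j+k+1}$, $\delta^{-1/2}\ell^{k+1/2}$ and $\delta^{-1}$.}
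\end{example}

\begin{example}\label{ex:shift}{\rm
Let
\[
\cT(s)=\begin{bmatrix}s+1&0\\0&0\end{bmatrix}+\frac1{s+1}\begin{bmatrix}-1&1\\-1&1\end{bmatrix}.
\]
Here $M_0=M_1=\diag(1,0)$, and we can take
\[
A_f=-1,\quad B_f=\begin{bmatrix}-1&1\end{bmatrix},\quad C_f^T=\begin{bmatrix}1&1\end{bmatrix},\quad
K_f=1,\quad L_f=G=\begin{bmatrix}1&0\end{bmatrix}.
\]
Then $\cW(s)=[\,s\ \ 1\,]/(s+1)$. Since $\cW(\infty)=G$, we have $\kappa=0$. The sequence $u_0=(0,1)$, $u_1=(-1,0)$, $u_i=0$ for $i\geq2$, defines an $\infty$-chain, and its pair $(u_0,Gu_1)$ spans $\cR_2$.

For $H=0$ this chain has $x_0\neq0$, so $\cV_\infty\neq\{0\}$ and $\Lambda(\delta)=\delta^{-1/2}$ for small $\delta$. On the other hand, $H=[\,0\ \ {-1}\,]$ satisfies (\ref{chooseH}). Therefore
\[
\rho_D(\delta)\asymp\delta^{-1/2}\ \mbox{ for }D=M_0=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
\rho_D(\delta)\asymp\ell^{3/2}\ \mbox{ for }D=\begin{bmatrix}1&-1\\1&0\end{bmatrix}.
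\]
The two minimal pH realizations have the same transfer function, the same $E$ and $A$, and the same dissipation matrices $K$ and $L$.}
\end{example}

\section{Concluding Remarks}\label{S5}
For linear positive real descriptor systems, the least stiffness of a port-Hamiltonian state-space approximation on a compact frequency band without poles has been determined up to constant factors. This was done both for a prescribed feedthrough with $D+D^T\geq0$ and for a free one. Algebraic growth in $1/\delta$ is unavoidable exactly when the minimal pH realization has a nonzero state without energy from which dissipation can be avoided altogether. In all other cases the constraints can be removed at polylogarithmic cost. The constants in the bounds depend on the system and on the band, and they have not been optimized. Their size for weakly damped systems, and the effect of rounding errors on the rank decisions in the procedure, remain to be investigated.

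\end{document}
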